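# Normalization in Bayesian Knowledge-Bases by Inclusion–Exclusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted "if-then" rules can be read as probabilities only if conflicting conclusions never share more than unit mass. Santos and Santos proved that, in a finite Bayesian knowledge-base, a local normalization condition on the rules guarantees this. We give a short proof of their theorem, and of its strengthening to inferences with a common part, from one inclusion–exclusion identity. The proof needs no induction and no transformation of the knowledge-base. Under the same hypotheses, it also gives a closed formula for a distribution on inferences that realizes the weights.

**Keywords:** Bayesian Knowledge-Bases, Uncertainty, Normalization, Probabilistic Semantics, Inclusion–Exclusion

## 1 Introduction

Knowledge about an uncertain domain usually arrives one rule at a time. The rules may leave cases uncovered, and they may depend on one another in cycles. The *Bayesian knowledge-bases* (BKBs) of Santos and Santos [6] allow both. Their soundness rests on Key Theorem 2.3 of that report: if the rules for each variable are locally normalized, then the probabilities of mutually incompatible inferences sum to at most 1. Key Theorem 2.4 of the report lowers the bound to the probability of any inference that they all contain.

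The original proof is an induction on the number of rules. It selects a root and treats separately the case where the root's variable has a single value. Otherwise it adds auxiliary nodes, splits the variable, rescales weights, and prunes the resulting graph in one of two ways. The stronger theorem takes a further construction. BKB semantics were later developed in [7, 8, 5]. We have not been able to consult the full texts of those three papers, so our direct comparison is with [6]. We know of no earlier proof by the route taken here.

In this paper, we obtain both theorems from a single formula. Multiply the probability of an inference by the mass that its applicable rules leave unused at each unassigned variable. Local normalization makes this product non-negative. Summing it over all extensions of an inference returns the probability of that inference, because every other term cancels. Incompatible inferences have no common extension, and the bounds follow.

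The method of cancellation is classical. It is a case of Möbius inversion [4], used by Robinson to count acyclic digraphs [3] and by Cartier and Foata for partially commutative monoids [2]. Its closest probabilistic uses are in concurrency theory. Winskel [10] characterizes probabilistic event structures by the non-negativity of alternating sums (the "drop condition"), following work on product valuations for confusion-free structures [9]. Abbes and Mairesse [1] construct measures on traces from the Möbius transform of a multiplicative valuation. Our formula is the analogous transform for a BKB. What we add is the observation that its factors are the slacks in local normalization constraints. No result from any of these papers, or from [6], is assumed below.

Section 2 sets out the model and contains the entire proof. Section 3 draws two consequences for the probabilistic semantics, and Section 4 concludes.

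## 2 Foundations

We begin with the definitions of [6] in compact form. Graphs are finite, as they tacitly are in the induction there.

NOTATION. Let $G=(I\cup S,E)$ be a directed bipartite graph on *I-nodes* $I$ (states) and *S-nodes* $S$ (rules). Each S-node $b$ has one successor, its *head*, and a set $D_b$ of predecessors, its *conditions*. Let $\pi$ be a partition of $I$ into *cells* (variables). For a cell $\sigma$, let $S_\sigma$ be the set of S-nodes whose heads lie in $\sigma$.

DEFINITION 2.1. *A set of I-nodes is* consistent *if it has at most one node in each cell. S-nodes $b$ and $b'$ are* mutually exclusive *if some cell contains distinct nodes $c\in D_b$ and $c'\in D_{b'}$.*

DEFINITION 2.2. *A* knowledge-graph *is a triple $K=(G,w,\pi)$, with $w:S\to[0,\infty]$, in which any two distinct S-nodes with the same head are mutually exclusive.*

The report also requires that $G$ "I-respect" $\pi$, which we will not need. It permits S-nodes without a head, but these occur in no inference and in no normalization constraint, so we discard them. The graph $G$ may have cycles.

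NOTATION. Put $p(b)=e^{-w(b)}$, with $e^{-\infty}=0$. For a set $g$ of S-nodes, put $\omega(g)=\sum_{b\in g}w(b)$ and $p(g)=\prod_{b\in g}p(b)=e^{-\omega(g)}$.

DEFINITION 2.3. *$K$ is* locally normalized *if $\sum_{b\in B}p(b)\le 1$ for every cell $\sigma$ and every $B\subseteq S_\sigma$ with no two mutually exclusive members.*

DEFINITION 2.4. *An* inference *is an acyclic subgraph $g$ of $G$ such that*

- *its set $I_g$ of I-nodes is consistent,*
- *each of its I-nodes has an incoming edge in $g$, and*
- *it contains every edge of $G$ incident to one of its S-nodes.*

*Inferences $g$ and $h$ are* incompatible *if $I_g\cup I_h$ is not consistent.*

The I-nodes of an inference are exactly the heads of its S-nodes, and its edges are exactly those incident to its S-nodes. We therefore identify an inference with its set of S-nodes, so that "subgraph" becomes "subset". The empty set is an inference, with $p(\emptyset)=1$. The letters $f,g,h,r$ denote inferences unless we say otherwise.

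PROPOSITION 2.1. *Distinct S-nodes of an inference $f$ have their heads in distinct cells.*

*Proof.* Otherwise, by consistency, two of them have the same head and so are mutually exclusive. But their conditions all lie in the consistent set $I_f$. □

We now introduce the formula on which the proof rests.

DEFINITION 2.5. *A cell $\sigma$ is* open *in $g$ if $\sigma\cap I_g=\emptyset$. Let $N_\sigma(g)=\{b\in S_\sigma : D_b\subseteq I_g\}$. The* mass *of $g$ is*

$$\mu(g)=p(g)\prod_{\sigma\text{ open in }g}\Bigl(1-\sum_{b\in N_\sigma(g)}p(b)\Bigr).\tag{1}$$

Intuitively, $\mu(g)$ is the chance of deriving $g$ and nothing more. To multiply out (1), we choose at most one S-node from each factor. Such choices can be described in two ways.

DEFINITION 2.6. *A* layer *over $g$ is a set formed by choosing at most one member of $N_\sigma(g)$ for each cell $\sigma$ open in $g$. A* leaf *of $f$ is an S-node of $f$ whose head is not a condition of any S-node of $f$. The set of leaves of $f$ is denoted by $L(f)$.*

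LEMMA 2.2. *Let $f$ be any set of S-nodes, written as a disjoint union $g\cup T$. The following are equivalent:*

- *$g$ is an inference and $T$ is a layer over $g$.*
- *$f$ is an inference and $T\subseteq L(f)$.*

*Proof.* Assume the first statement. The conditions of the members of $T$ lie in $I_g$, and their heads lie in distinct open cells. Adding $T$ to $g$, with its heads and edges, therefore preserves consistency. The new heads have no outgoing edges in the enlarged graph, so no cycle is created and every member of $T$ is a leaf.

Assume the second statement, and delete $T$ and its heads from $f$. Since $T$ consists of leaves, no condition of any S-node of $f$ is deleted. By Proposition 2.1, the remaining S-nodes keep their heads, and the deleted heads lie in distinct cells, which become open. Thus $g$ is an inference and $T$ is a layer over it. □

In other words, adding a layer and removing leaves are inverse operations. This gives the following identity, which requires no normalization.

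**Key Theorem 2.1.** *For every inference $r$ over a finite knowledge-graph,*

$$\sum_{g\supseteq r}\mu(g)=p(r).\tag{2}$$

*Proof.* A layer over $g$ is disjoint from $g$. Multiply out (1), then use Lemma 2.2 to group the terms by $f=g\cup T$:

$$\sum_{g\supseteq r}\mu(g)
=\sum_{g\supseteq r}\ \sum_{T\text{ a layer over }g}(-1)^{|T|}\,p(g\cup T)
=\sum_{f\supseteq r}p(f)\sum_{T\subseteq L(f)\setminus r}(-1)^{|T|}.$$

The last inner sum is 1 if $L(f)\setminus r$ is empty and 0 otherwise. So $f=r$ contributes $p(r)$, and it remains to find a leaf outside $r$ when $f\supsetneq r$.

Let $b$ be the last member of $f\setminus r$ in a topological ordering of $f$. By this choice, its head is not a condition of any member of $f\setminus r$. By Proposition 2.1, its head lies outside $I_r$, so it is not a condition of any member of $r$ either. Hence $b$ is a leaf. □

The two normalization theorems of [6] now follow together.

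**Key Theorem 2.2** (Santos and Santos [6, Key Theorems 2.3 and 2.4]). *Let $K$ be a finite, locally normalized knowledge-graph, and let $H$ be a set of mutually incompatible inferences. If every member of $H$ contains the inference $r$, then*

$$\sum_{h\in H}e^{-\omega(h)}\le e^{-\omega(r)}.\tag{3}$$

*In particular, taking $r=\emptyset$, the sum is always at most 1.*

*Proof.* Since $I_g$ is consistent, no two members of $N_\sigma(g)$ are mutually exclusive. Local normalization thus makes every factor of (1) non-negative, so $\mu\ge0$. Also by consistency, no inference contains two members of $H$. Applying (2) twice,

$$\sum_{h\in H}p(h)=\sum_{h\in H}\ \sum_{g\supseteq h}\mu(g)\le\sum_{g\supseteq r}\mu(g)=p(r).\qquad\square$$

This completes the proof. The members of $H$ need not be complete inferences, nor need they agree on an ordering of the variables.

## 3 Semantics

In this section, we interpret the masses probabilistically. Nothing here is needed for Key Theorem 2.2.

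DEFINITION 3.1. *For a cell $\sigma$ and an inference $g$, let $A_\sigma(g)$ be the node in $\sigma\cap I_g$, or a new value $\bot$ ("undetermined") if $\sigma$ is open in $g$. For an inference $r$, let $X_r$ be the event that $A_\sigma=A_\sigma(r)$ for every cell $\sigma$ that meets $I_r$.*

THEOREM 3.1. *If $K$ is finite and locally normalized, then $\mu$ is a probability distribution on the set of all inferences. Under this distribution, $P(X_r)=e^{-\omega(r)}$ for every inference $r$.*

*Proof.* We have seen that $\mu\ge0$, and (2) with $r=\emptyset$ gives total mass 1. The event $X_r$ consists of those $g$ with $I_r\subseteq I_g$. By (2), it suffices to show that this inclusion is equivalent to $r\subseteq g$.

Clearly $r\subseteq g$ implies $I_r\subseteq I_g$. Conversely, suppose that $I_r\subseteq I_g$ and $b\in r$. Some $b'\in g$ has the same head as $b$. The conditions of both lie in $I_g$, so they are not mutually exclusive. Hence $b=b'$. □

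Thus the numbers $e^{-\omega(r)}$ are all marginals of one joint distribution. The value $\bot$ absorbs whatever mass the rules leave unassigned.

For example, take cells $\{a,a'\}$ and $\{c,c'\}$ with the rules

$$b_1:\ \to a,\qquad b_2:\ \to c,\qquad b_3:\ c\to a',\qquad b_4:\ a\to c',$$

of probabilities $x,y,u,v$ respectively. Each variable has a rule that depends on the other. Local normalization says that $x+u\le1$ and $y+v\le1$. There are six inferences:

| $g$ | $\emptyset$ | $\{b_1\}$ | $\{b_2\}$ | $\{b_1,b_2\}$ | $\{b_1,b_4\}$ | $\{b_2,b_3\}$ |
|---|---|---|---|---|---|---|
| $\mu(g)$ | $(1-x)(1-y)$ | $x(1-y-v)$ | $y(1-x-u)$ | $xy$ | $xv$ | $yu$ |

The six masses sum to 1, and those of the inferences containing $b_1$ sum to $x$.

Finally, our proof used only some of the constraints in Definition 2.3. We can say exactly which ones matter.

THEOREM 3.2. *For a finite knowledge-graph, the following are equivalent:*

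- *Inequality (3) holds for every inference $r$ and every set $H$ of mutually incompatible inferences containing $r$.*
- *$\sum_{b\in N_\sigma(g)}p(b)\le1$ for every inference $g$ with $p(g)>0$ and every cell $\sigma$ open in $g$.*

*Proof.* The second statement gives $\mu\ge0$, which is all that the proof of Key Theorem 2.2 takes from local normalization.

Now assume the first statement, and fix such $g$ and $\sigma$. No two members of $N_\sigma(g)$ are mutually exclusive, so their heads are distinct nodes of $\sigma$. The sets $g\cup\{b\}$ with $b\in N_\sigma(g)$ are inferences by Lemma 2.2, and they are therefore mutually incompatible. Apply (3) to them with $r=g$, and divide by $p(g)$. □

## 4 Conclusion

For finite BKBs, the passage from local to global normalization separates into two facts. The masses (1) satisfy the identity (2) for all weights, because every proper extension of an inference has a leaf outside it. Local normalization then makes those masses non-negative. These facts replace the induction and graph transformations of [6]. They also exhibit the underlying distribution and identify the constraints on which the stronger bound depends.
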